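# Sharp Growth-Rate Guarantees for Mean-Variance Portfolio Selection with Bounded Returns

Claude

*Autonomous unpublished manuscript*

**Summary:** We compare the long-only Markowitz-type strategy with risk aversion $\lambda>0$ and the log-optimal strategy in stationary and ergodic markets. For price relatives in $[e^{-\varepsilon},e^{\varepsilon}]$ we determine the worst-case loss of growth rate up to a factor $1+o(1)$ as $\varepsilon\to0$, uniformly in $\lambda$. For markets containing cash, any fixed bounds on the returns and every $\lambda$ above an explicit threshold, we determine exactly the fraction of the optimal growth rate that the strategy is guaranteed to earn. Below the threshold it can lose capital exponentially fast. We also show, assuming finite second and logarithmic moments, that the kernel-based strategy grows at least as fast as the Markowitz-type strategy that knows the distribution. These results sharpen the theorems of Ottucsák and Vajda.

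*Key words and phrases:* sequential investment, mean-variance investment, log-optimal investment, sharp bounds, kernel-based estimation

## 1 Introduction

A mean-variance investor in the sense of Markowitz [11] maximizes the expected return minus $\lambda$ times its variance. An investor interested only in long-run growth maximizes the conditional expected logarithm of the return. In a stationary and ergodic market the second rule attains the largest possible growth rate $W^*$, see Algoet and Cover [2]. We ask how far the growth rate $W_\lambda$ of the first rule can fall below $W^*$.

Samuelson [13] justified mean-variance analysis in the limit of small risks. Hakansson [6] showed that for large risks it can conflict severely with capital growth. Hsieh and Barmish [9] gave an example of this kind for Taylor approximations of the logarithm, and Hsieh [8] bounded the resulting loss by Jensen's inequality. For stationary and ergodic markets, Györfi, Urbán and Vajda [5] bounded the loss of the related semi-log-optimal strategy by third moments of the returns.

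The closest work is that of Ottucsák and Vajda [12]. For price relatives in $[a,1/a]$ and $\lambda<1/2$, they bound the loss of the Markowitz-type strategy by terms of second and third order in the returns, and they indicate an extension to $\lambda>1/2$. Each term carries the factor $1/(1-2\lambda)$. They prove the same bound for a kernel-based strategy modelled on that of Györfi, Lugosi and Udina [4]. More recently, Lam [10] constructed strategies matching the growth rate of the constant mean-variance portfolio of the limiting empirical distribution. We know of no earlier sharp bound for the Markowitz-type strategy with a prescribed $\lambda$.

The proof in [12] compares the two utility functions. We use the optimality condition of the mean-variance portfolio instead, and obtain the following for $\lambda>0$.

* Under moment assumptions only, the loss satisfies a bound with no singularity at $\lambda=1/2$ (Theorem 4.1).
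* Under the boundedness assumption of [12], we find the exact asymptotics of the worst-case loss as $a\to1$, uniformly in $\lambda$ (Theorem 4.3).
* If returns are bounded and cash is available, then $W_\lambda\ge\rho W^*$ for $\lambda$ above an explicit threshold. Both the threshold and the explicit constant $\rho>0$ are best possible. The returns need not be small (Theorem 4.5).
* Under the moment assumptions, the kernel-based strategy has growth rate at least $W_\lambda$ (Theorem 5.1).

Sections 2 and 3 describe the model and the strategies. Sections 4 and 5 treat known and unknown distributions, respectively. Section 6 gives numerical values, and Section 7 contains the proofs.

## 2 The market model

There are $d$ assets. The component $X_n^{(j)}>0$ of the market vector $\mathbf X_n$ is the price relative of asset $j$ in period $n$. A portfolio is a point $\mathbf b$ of the simplex $\Delta_d$, so there is no short selling or borrowing. A strategy chooses $\mathbf b(\mathbf X_1^{n-1})$ as a measurable function of the past. Starting from unit capital, its wealth is
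$$S_n=\prod_{i=1}^n\langle\mathbf b(\mathbf X_1^{i-1}),\mathbf X_i\rangle .$$

By a *market* we always mean a stationary and ergodic process $\{\mathbf X_n\}_{-\infty}^{\infty}$ such that
$$\mathbb E\,(X_0^{(j)})^2<\infty,\qquad \mathbb E|\log X_0^{(j)}|<\infty,\qquad j=1,\dots,d. \tag{2.1}$$
It *contains cash* if some component is identically $1$.

For $v>-1$ we write
$$\psi(v)=v-\log(1+v)=v^2\varphi(v),\qquad \varphi(v)=\int_0^1\frac{s\,ds}{1+sv}.$$
The function $\varphi$ is positive and decreasing, and $\varphi(0)=1/2$.

## 3 The Markowitz-type and the log-optimal strategies

### 3.1 The Markowitz-type strategy

Fix $\lambda>0$ and put
$$\gamma=2\lambda .$$
A *Markowitz portfolio* of a distribution is a maximizer of $\mathbb E\langle\mathbf b,\mathbf X\rangle-\lambda\operatorname{Var}\langle\mathbf b,\mathbf X\rangle$ over $\Delta_d$. All maximizers have the same return almost surely (Lemma 7.3). This fails for $\lambda=0$, which we exclude.

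In period $n$ the Markowitz-type strategy uses a Markowitz portfolio of the conditional distribution of $\mathbf X_n$ given $\mathbf X_1^{n-1}$. Its wealth is denoted by $S^*_{n,\lambda}$. Let $Y$ be the return at time $0$ of a Markowitz portfolio given the infinite past, and put
$$m=\mathbb E\{Y\mid\mathbf X_{-\infty}^{-1}\},\qquad W_\lambda=\mathbb E\log Y .$$

### 3.2 The log-optimal strategy

Let $Z$ be the return of a portfolio maximizing $\mathbb E\{\log\langle\mathbf b,\mathbf X_0\rangle\mid\mathbf X_{-\infty}^{-1}\}$, and put $W^*=\mathbb E\log Z$. By [2], every strategy satisfies $\limsup n^{-1}\log S_n\le W^*$ almost surely, and the log-optimal strategy attains this rate.

### 3.3 Connection of the two strategies

The mean-variance objective is concave. Hence a portfolio with return $Y$ maximizes it if and only if
$$\mathbb E(U-Y)\le\gamma\operatorname{Cov}(U-Y,Y) \tag{3.1}$$
for the return $U$ of every portfolio. Equivalently,
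$$\mathbb E\{(U-Y)q\}\le0,\qquad q=1-\gamma(Y-\mathbb EY). \tag{3.2}$$
We apply this condition conditionally on the past.

It also produces examples. Suppose a pair $(Y,Z)$, bounded away from $0$ and $\infty$, satisfies (3.1) with $U=Z$. Then the i.i.d. market with these two assets has
$$W^*-W_\lambda\ge\mathbb E\log(Z/Y). \tag{3.3}$$

## 4 Comparison of the two strategies in case of known distribution

**Theorem 4.1** *For every market and every $\lambda>0$, we have $n^{-1}\log S^*_{n,\lambda}\to W_\lambda$ almost surely, and*
$$0\le W^*-W_\lambda\le\mathbb E\left\{\frac{Y+2Z}{6Y}\Big(\frac Ym-1\Big)^2(2\lambda Y-1)^2\right\}. \tag{4.1}$$
*If moreover $a\le X_0^{(j)}\le1/a$ for all $j$, then*
$$W^*-W_\lambda\le\frac1{2a^4}\Big(|1-2\lambda|\sqrt V+4\lambda\sqrt{M}\Big)^2, \tag{4.2}$$
*where*
$$V=\mathbb E\max_j\operatorname{Var}\{X_0^{(j)}\mid\mathbf X_{-\infty}^{-1}\},\qquad M=\mathbb E\max_j\mathbb E\{(X_0^{(j)}-1)^4\mid\mathbf X_{-\infty}^{-1}\}.$$

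**Remark 4.2** As we read (7.12) of [12], the second-moment term there is reduced by $\min_j(\mathbb E\{|X_0^{(j)}-1|\mid\mathbf X_{-\infty}^{-1}\})^2$. This reduction cannot be kept for small $\lambda$. Take the i.i.d. market with assets $1+\varepsilon\xi$ and $1-\varepsilon\xi$, where $\xi=\pm1$ and $\mathbb E\xi=2\lambda\varepsilon$. The loss is $\frac12(1-2\lambda)^2\varepsilon^2+O(\varepsilon^3)$, while the reduced bound would be $\lambda\varepsilon^2/(1-2\lambda)+O(\varepsilon^3)$.

Let $L(\lambda,\varepsilon)$ be the supremum of $W^*-W_\lambda$ over all $d$ and all markets with $e^{-\varepsilon}\le X_0^{(j)}\le e^{\varepsilon}$. For $s,t\ge0$ put
$$P(s,t)=\max_{0\le x\le1}(1-x^2)(s+tx)^2,$$
and define
$$\Lambda(\lambda,\varepsilon)=\begin{cases}\dfrac{\varepsilon^2P(|\gamma-1|,\varepsilon)}{2\max\{1,2\gamma-1\}},&\gamma\varepsilon\le2,\\[3mm] 2\varepsilon\big(1-(2\gamma\varepsilon)^{-1/2}\big)^2,&\gamma\varepsilon>2.\end{cases}$$

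**Theorem 4.3** *We have*
$$\lim_{\varepsilon\downarrow0}\ \sup_{\lambda>0}\left|\frac{L(\lambda,\varepsilon)}{\Lambda(\lambda,\varepsilon)}-1\right|=0 .$$
*The same holds if $L$ is defined using only i.i.d. markets with two assets and two outcomes.*

**Remark 4.4** In particular,
$$L(\lambda,\varepsilon)\sim\frac{(1-2\lambda)^2}{2\max\{1,4\lambda-1\}}\,\varepsilon^2\quad\text{for fixed }\lambda\ne\tfrac12,\qquad L(\tfrac12,\varepsilon)\sim\frac{\varepsilon^4}8 .$$
The value $\lambda=1/2$, where the bound of [12] is singular, is thus asymptotically the best choice in the worst case.

An additive bound says little when $W^*$ is itself small. The next theorem bounds the relative loss. Fix $0<\alpha<1$ and $\beta>0$, and consider markets with
$$1-\alpha\le X_0^{(j)}\le1+\beta,\qquad j=1,\dots,d. \tag{4.3}$$
For $\gamma>\varphi(-\alpha)$ define $\rho=\min\{\rho_-,\rho_+\}$, where
$$\rho_-=\begin{cases}\dfrac{\gamma\alpha^2-\psi(-\alpha)}{\psi(\gamma\alpha)},&\gamma(1-\alpha)<1,\\[2mm]1,&\text{otherwise},\end{cases}\qquad \rho_+=\min_{\psi(\beta)/(\gamma\beta)<y\le\beta}\frac{\gamma y^2-\psi(y)}{\gamma\beta y-\psi(\beta)} .$$

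**Theorem 4.5** *Consider the markets that contain cash and satisfy (4.3).*

*(i) If $2\lambda>\varphi(-\alpha)$, then $0<\rho<1$, and in every such market*
$$\lim_{n\to\infty}\frac1n\log S^*_{n,\lambda}\ \ge\ \rho\,W^*\qquad\text{a.s.}$$
*No larger constant is valid, even for i.i.d. markets consisting of cash and one asset with two outcomes.*

*(ii) If $0<2\lambda\le\varphi(-\alpha)$, no positive constant is valid. If $0<2\lambda<\varphi(-\alpha)$, there is such a market with $W_\lambda<0<W^*$.*

**Remark 4.6** The constant $\rho_-$ comes from overinvestment in an asset with a rare crash, and $\rho_+$ from underinvestment in an asset with a rare large gain. For fixed $\gamma>1/2$ and $\alpha,\beta\to0$, the constant $\rho$ tends to $2/\gamma-1/\gamma^2$. This is the familiar efficiency of fractional Kelly betting in a diffusion model, see Thorp [14].

## 5 The kernel-based Markowitz-type strategy

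We use the strategy of [12]. Choose radii $r_{k,\ell}>0$ with $r_{k,\ell}\to0$ as $\ell\to\infty$ for each $k$. In period $n$, the expert $\mathbf H^{(k,\ell)}$ collects the matches
$$J_n=\{k<i<n:\ \|\mathbf X_{i-k}^{i-1}-\mathbf X_{n-k}^{n-1}\|\le r_{k,\ell}\},$$
where the norm is Euclidean. Its portfolio $\mathbf h^{(k,\ell)}(\mathbf X_1^{n-1})$ is a Markowitz portfolio of the empirical distribution of $(\mathbf X_i)_{i\in J_n}$, or the uniform portfolio if $J_n$ is empty. Given weights $q_{k,\ell}>0$ summing to one, the combined strategy has wealth
$$S_{n,\lambda}=\sum_{k,\ell}q_{k,\ell}S_n(\mathbf H^{(k,\ell)}).$$

**Theorem 5.1** *For every market and every $\lambda>0$,*
$$\liminf_{n\to\infty}\frac1n\log S_{n,\lambda}\ge W_\lambda\qquad\text{a.s.}$$

**Remark 5.2** Every lower bound on $W_\lambda$ in Section 4 therefore holds, under the same assumptions, without knowledge of the distribution. Our sharpness claims concern only the strategy of Section 3.1.

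## 6 Numerical values

The table gives the constants of Theorem 4.5, rounded to three decimals. The last two columns are for $\lambda=1/2$.

| Range of price relatives | Threshold $\varphi(-\alpha)/2$ for $\lambda$ | $\rho_-$ | $\rho_+$ |
|---|---|---|---|
| $[0.9,\,1.1]$ | 0.268 | 0.989 | 0.992 |
| $[0.8,\,1.2]$ | 0.289 | 0.954 | 0.974 |
| $[0.5,\,2]$ | 0.386 | 0.601 | 0.783 |

Suppose cash is available and no price moves by more than 10% in a period. Then $\lambda=1/2$ earns at least 98.9% of the optimal growth rate, for any number of assets and any stationary and ergodic dependence.

## 7 Proofs

We use two known ergodic theorems.

**Lemma 7.1** (Breiman [3]) *Let $T$ be the shift of a stationary and ergodic process. If $f_n\to f$ almost surely and $\mathbb E\sup_n|f_n|<\infty$, then $n^{-1}\sum_{i=1}^nf_i\circ T^i\to\mathbb Ef$ almost surely.*

**Lemma 7.2** (Adams and Nobel [1, Proposition 1]) *Let $\{\zeta_i\}$ be stationary and ergodic, with values in a complete separable metric space. Let $\mathcal F$ be a countable family of Borel functions with an envelope $F$ such that $\mathbb EF(\zeta_1)<\infty$. Suppose the Vapnik–Chervonenkis dimension of $\{\{f\le t\}:f\in\mathcal F\}$ is bounded in $t$. Then*
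$$\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^nf(\zeta_i)-\mathbb Ef(\zeta_1)\Big|\to0\qquad\text{a.s.}$$

The next lemma is a version of the continuity arguments in [2, 12] that requires only convergence of moments.

**Lemma 7.3** *Suppose the mean vectors and covariance matrices of $Q_n$ converge to those of $Q$. Let $\mathbf b_n$ and $\mathbf b$ be Markowitz portfolios of $Q_n$ and $Q$. Then $\langle\mathbf b_n,\mathbf x\rangle\to\langle\mathbf b,\mathbf x\rangle$ for every $\mathbf x$ in the support of $Q$.*

**Proof.** The objectives converge uniformly on $\Delta_d$, so every limit point $\mathbf b'$ of $\mathbf b_n$ is optimal for $Q$. The objective at $(\mathbf b+\mathbf b')/2$ equals the optimal value plus $\frac\lambda4\operatorname{Var}_Q\langle\mathbf b-\mathbf b',\mathbf X\rangle$. Hence the two returns differ by a constant. Their variances and objective values agree, so this constant is zero. By continuity, $\langle\mathbf b-\mathbf b',\cdot\rangle$ vanishes on the support of $Q$. ∎

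**Proof of Theorem 4.1.** Let $f_n$ be the log return at time $0$ of the strategy that has observed $\mathbf X_{1-n}^{-1}$. By martingale convergence, the conditional means and covariances of $\mathbf X_0$ converge almost surely to those given the infinite past. Also, $\mathbf X_0$ almost surely lies in the support of its conditional distribution. Lemma 7.3 gives $f_n\to\log Y$ almost surely. Since $|f_n|\le\max_j|\log X_0^{(j)}|$, Lemma 7.1 proves the first assertion.

Put $v=Z/Y-1$, $q=1-\gamma(Y-m)$ and
$$D=1-\frac{Yq}m=\frac{(Y-m)(\gamma Y-1)}m .$$
Jensen's inequality for the density $2s$ gives $\varphi(v)\ge1/(2(1+2v/3))$. Therefore
$$\log\frac ZY=\frac{(Z-Y)q}m+vD-\psi(v)\le\frac{(Z-Y)q}m+\frac12\Big(1+\frac{2v}3\Big)D^2 .$$
By (3.2), the first term has nonpositive conditional expectation. Taking conditional and then unconditional expectations proves (4.1).

In the bounded case, $(Y+2Z)/(6Ym^2)\le1/(2a^4)$. Moreover,
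$$\|(Y-m)(\gamma Y-1)\|_2\le|\gamma-1|\,\|Y-m\|_2+\gamma\|Y-m\|_4\|Y-1\|_4 .$$
Convexity gives $\|Y-m\|_2^2\le V$, $\|Y-1\|_4^4\le M$ and $\|Y-m\|_4\le2\|Y-1\|_4$. This proves (4.2). ∎

For Theorem 4.3 we need a sharp moment inequality.

**Lemma 7.4** *Let $R$ take values in $[-1,1]$, and let $s\in\mathbb R$, $t>0$. Then*
$$\operatorname{Var}\{(R-\mathbb ER)(s+tR)\}\le P(|s|,t),$$
*with equality for some distribution on $\{-1,1\}$.*

**Proof.** By homogeneity take $t=1$. Let $\nu=\mathbb ER$ and $S=\operatorname{Var}R$, so that $0\le S\le1-\nu^2$. Expanding in powers of $R-\nu$ gives
$$\operatorname{Var}\{(R-\nu)(s+R)\}+\mathbb E\{(1-R^2)(R-\nu+s)^2\}=s^2+S-(S+s\nu)^2 .$$
The second term on the left is nonnegative. If $s=0$, the right side is at most $1/4=P(0,1)$.

If $s\ne0$, increase $S$, keeping $S+s\nu$ fixed, until $S=1-\nu^2$. The right side does not decrease, and its final value is $(1-\nu^2)(s-\nu)^2\le P(|s|,1)$.

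For $R=\pm1$ the variance equals $(1-\nu^2)(s-\nu)^2$, and a suitable $\nu$ gives equality. ∎

**Proof of Theorem 4.3.** It suffices to consider sequences with $\varepsilon\to0$, $\gamma\to\gamma_0\in[0,\infty]$ and $\gamma\varepsilon\to\Gamma\in[0,\infty]$.

Call a pair $(Y,Z)$ *admissible* if both variables lie in $[e^{-\varepsilon},e^\varepsilon]$ and (3.1) holds with $U=Z$. Write $m=\mathbb EY$. By conditioning on the past, and by (3.3), $L$ is the supremum of $\mathbb E\log(Z/Y)$ over admissible pairs. The error terms below are uniform over these pairs. In the lower bounds, $\theta\in(0,1)$ is fixed and is sent to $1$ at the end. All our examples have two outcomes.

*Case 1: $\gamma_0\le1$.* Here $\Lambda\sim\frac12\varepsilon^2P(|\gamma-1|,\varepsilon)$. Both $q$ and $c=\mathbb E(Yq)$ are $1+O(\varepsilon)$. We use the standard duality bound for a suboptimal portfolio (compare [7]). By (3.2) and Jensen's inequality, $\mathbb E\log(Zq/c)\le0$. Hence
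$$\mathbb E\log\frac ZY\le-\mathbb E\log\frac{Yq}c=\Big(\frac12+O(\varepsilon)\Big)\operatorname{Var}(Yq), \tag{7.1}$$
with equality if $Z=c/q$.

Since $Yq=m-(Y-m)(\gamma Y-1)$, Lemma 7.4 shows that
$$\operatorname{Var}(Yq)\le h^2P(|\gamma y_0-1|,\gamma h)\quad\text{whenever }|Y-y_0|\le h, \tag{7.2}$$
with equality for some distribution on $\{y_0-h,y_0+h\}$. The function $\sqrt P$ is $1$-Lipschitz in each argument, and $\sqrt{P(s,t)}\ge\max\{s,t/2\}$. For $y_0=\cosh\varepsilon$ and $h=\sinh\varepsilon$, the arguments of $P$ in (7.2) differ from $(|\gamma-1|,\varepsilon)$ by $O(\varepsilon^2+\varepsilon|\gamma-1|)$. Thus $L\le(1+o(1))\Lambda$.

Conversely, take the extremal $Y$ for $y_0=1$ and $h=\theta\varepsilon$, and put $Z=c/q$. Then (3.2) holds with equality. Also $Z=(1-\gamma)m+\gamma Y+O(\varepsilon^2)$, so $|Z-1|\le(\theta+o(1))\varepsilon$ and the pair is eventually admissible. Since $P(s,\theta t)\ge\theta^2P(s,t)$, equality in (7.1) gives $L\ge(\theta^4-o(1))\Lambda$.

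*Case 2: $\gamma_0>1$ and $\Gamma\le2$.* Here $\Lambda\sim C(\gamma)\varepsilon^2$, where $C(\gamma)=(\gamma-1)^2/(4\gamma-2)$. When $\Gamma=2$, both formulas for $\Lambda$ are equivalent to $\varepsilon/2$.

Let $\sigma_Y,\sigma_Z$ be the standard deviations and put $g=\gamma/m$. We have $\mathbb E\log Y=\log m-\sigma_Y^2/2+O(\varepsilon^3)$, and likewise for $Z$. By (3.1),
$$\log\frac{\mathbb EZ}m\le\frac{\mathbb E(Z-Y)}m\le g(\sigma_Y\sigma_Z-\sigma_Y^2).$$
Maximizing over $\sigma_Y$ gives
$$\mathbb E\log\frac ZY\le g\sigma_Y\sigma_Z-\Big(g-\frac12\Big)\sigma_Y^2-\frac{\sigma_Z^2}2+O(\varepsilon^3)\le C(g)\sigma_Z^2+O(\varepsilon^3).$$
As $\sigma_Z\le\sinh\varepsilon$ and $C(g)\sim C(\gamma)$, the upper bound follows.

Conversely, let $\xi$ be a fair sign. Put $h=\theta\varepsilon$, $t=\gamma/(2\gamma-1)$ and
$$Z=1+h\xi,\qquad Y=1-\gamma t(1-t)h^2+th\xi .$$
Then (3.1) holds with equality. Since $\gamma th\to\theta\Gamma/2<1$, eventually $|Y-1|\le h$, so the pair is admissible. Its loss is at least
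$$\gamma t(1-t)h^2-\tfrac12(1-t^2)h^2+O(\varepsilon^3)=C(\gamma)h^2+O(\varepsilon^3).$$

*Case 3: $\Gamma>2$.* Put $K=e^\varepsilon-e^{-\varepsilon}$ and $s=(\gamma K)^{-1/2}$. Eventually $s<1/2$, and $\Lambda\sim K(1-s)^2$. Let $y=(Y-e^{-\varepsilon})/K$ and $v=(Z-Y)/K$, so that $y$ and $y+v$ lie in $[0,1]$. The loss is $K\,\mathbb Ev+O(\varepsilon^2)$, and (3.1) reads $s^2\,\mathbb Ev\le\operatorname{Cov}(v,y)$. We show that the largest possible value of $\mathbb Ev$ is $(1-s)^2$.

Suppose $\mathbb Ev=t^2$ with $1/2\le t\le1$. We claim that
$$(v-t^2)y\le(1-t)^2v .$$

* For $v\ge t^2$, use $y\le1-v$ and $(1-t)^2v-(v-t^2)(1-v)=(v-t)^2$.
* For $0\le v<t^2$, the left side is nonpositive.
* For $v<0$, we have $y\ge-v$, so the left side is at most $t^2v\le(1-t)^2v$.

Taking expectations gives $\operatorname{Cov}(v,y)\le t^2(1-t)^2$, and hence $t\le1-s$. Equality is attained by $y=s\xi$ and $v=(1-s)\xi$, where $\xi$ is Bernoulli with mean $1-s$. ∎

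For Theorem 4.5 we need two more lemmas. In them $\rho\in(0,1)$ is arbitrary. For $y,z>-1$ put
$$\begin{aligned}G_\theta(y,z)&=\log(1+y)-\rho\log(1+z)-(y-\rho z)(1-\theta y)\\&=\theta y(y-\rho z)-\psi(y)+\rho\psi(z).\end{aligned}$$
Define
$$A(t,y)=\frac1{1-\rho t}\int_0^1(1-\rho\mathbb 1_{\{s<t\}})\frac{s\,ds}{1+sy},\qquad 0\le t\le1,$$
$$B(t,z)=\frac1{t(\rho-t)}\int_0^1(\rho-\mathbb 1_{\{s<t\}})\frac{s\,ds}{1+sz},\qquad 0<t<\rho,$$
and let $A(y)=\sup_tA(t,y)$ and $B(z)=\inf_tB(t,z)$. Since $\psi(tv)=v^2\int_0^ts(1+sv)^{-1}ds$, we have
$$\begin{aligned}G_\theta(y,ty)&=y^2(1-\rho t)\,(\theta-A(t,y)),\\ G_\theta(tz,z)&=z^2t(\rho-t)\,(B(t,z)-\theta).\end{aligned} \tag{7.3}$$

We shall often use the following fact. If $N(s)=\rho-\mathbb 1_{\{s<t\}}$, $w\ge0$ and $h$ is nondecreasing, then
$$\int_0^1Nwh\,ds\ge h(t)\int_0^1Nw\,ds, \tag{7.4}$$
because $N(s)(h(s)-h(t))\ge0$. For nonincreasing $h$ the inequality is reversed.

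**Lemma 7.5** *Let $y_0,z_0>-1$ and $A(y_0)\le\theta\le B(z_0)$. Then $G_\theta(y,z)\ge0$ whenever $y\ge y_0$ and $-1<z\le z_0$.*

**Proof.** The function $A(t,\cdot)$ is positive and decreasing. So is $B(t,\cdot)$, by (7.4) applied to $h(s)=s/(1+sz)$ and to its square. Hence $0<A(y)\le\theta\le B(z)$.

If $y=0$, then $G_\theta=\rho\psi(z)\ge0$. Otherwise write $z=ty$.

* For $0\le t\le1$ use the first identity in (7.3). For $t>1/\rho$ use the second, with $1/t$ in place of $t$.
* For $t<0$ we have $G_\theta(y,z)\ge G_\theta(y,0)\ge0$.
* For $1<t\le1/\rho$, put $\theta_0=A(y)$. Then $G_\theta(y,ty)\ge G_{\theta_0}(y,ty)$. Each $A(\cdot,y)$ is a weighted average of $s/(1+sy)$ over $[0,1]$, so $\theta_0\le1/(1+y)$. For $1\le u\le t$ it follows that
$$\partial_uG_{\theta_0}(y,uy)=\rho y^2\Big(\frac u{1+uy}-\theta_0\Big)\ge0 .$$
Thus $G_{\theta_0}(y,ty)\ge G_{\theta_0}(y,y)\ge0$. ∎

The second lemma is the main step. It shows that Lemma 7.5 remains applicable, with a suitable $\theta$, after all returns are divided by a number $m\ge1$.

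**Lemma 7.6** *Let $\delta=\sqrt{1-\rho}$ and $p=1-\delta/3$. For $1\le m\le1+\beta$,*
$$A\Big(\frac{1-\alpha}m-1\Big)\le m^pA(-\alpha),\qquad B\Big(\frac{1+\beta}m-1\Big)\ge m^pB(\beta).$$

**Proof.** For fixed $t$, both $A(t,v)$ and $B(t,v)$ are constant multiples of a positive integral $I(v)=\int_0^1N(s)\,s(1+sv)^{-1}ds$, where $N$ is the step function in the respective definition. Introduce the increasing bijection of $[0,1]$
$$\tau=\frac{s(1+v)}{1+sv},\qquad ds=\omega(\tau)\,d\tau,\qquad\omega(\tau)=\frac{1+v}{(1+v-\tau v)^2}.$$
If $v=c/m-1$ for a constant $c$, then
$$\eta:=\frac{d\log I}{d\log m}=-\frac{(1+v)I'(v)}{I(v)}=\frac{\int N\tau^2\,ds}{\int N\tau\,ds}. \tag{7.5}$$

*Step 1: for $A(t,v)$ with $v\le0$, we have $\eta\le p$.* Let $\tau_0=\tau(t)$. By (7.5), $\eta$ is the mean of the density proportional to $(1-\rho\mathbb 1_{\{\tau<\tau_0\}})\,\tau\,\omega(\tau)$. As $\omega$ is nonincreasing, omitting it cannot decrease the mean. With $x=1-\tau_0$, this gives
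$$1-\eta\ge1-\frac23\cdot\frac{1-\rho\tau_0^3}{1-\rho\tau_0^2}=\frac{\delta^2+\rho x^2(3-2x)}{3\,(\delta^2+\rho x(2-x))}.$$
Now $\delta^2-\delta^3=\rho\delta^2/(1+\delta)\ge\rho\delta^2/2$, and
$$\frac{\delta^2}2+x^2(3-2x)\ge\delta x\sqrt{6-4x}\ge\delta x(2-x).$$
So the numerator is at least $\delta(\delta^2+\rho x(2-x))$, and $1-\eta\ge\delta/3$. Integrating in $\log m$ and taking the supremum over $t$ proves the first inequality.

*Step 2: for $v\ge0$, the infimum defining $B(v)$ may be restricted to $1-\delta\le t<\rho$.* From now on $N(s)=\rho-\mathbb 1_{\{s<t\}}$. Write $B(t,v)=B(t,0)R(t)$, where
$$B(t,0)=\frac{\rho-t^2}{2t(\rho-t)},\qquad R(t)=\frac{\int Ns(1+sv)^{-1}ds}{\int Ns\,ds}>0 .$$
The derivative of $B(t,0)$ has the sign of $\delta^2-(1-t)^2$. The derivative of $R$ has the sign of $R(t)-(1+tv)^{-1}$, which is nonpositive by (7.4). So $B(t,v)$ is decreasing for $t\le1-\delta$.

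*Step 3: for $B(t,v)$ with $v>0$ and $1-\delta\le t<\rho$, we have $\eta\ge p$.* Change variables to
$$x=\sqrt{\psi(sv)/\psi(v)}\in[0,1].$$
Then $\tau\,ds$ is a constant multiple of $x\,dx$. Also $x\ge s$, because $\varphi$ is decreasing. As a function of $\tau$,
$$x=\text{const}\cdot\tau\Big(\int_0^1u\,\omega(\tau u)\,du\Big)^{1/2}.$$
The function $\omega$ is increasing and log-convex. Hence so are the integral and its square root, and $x$ is a convex function of $\tau$. It follows that $h=(1-\tau)/(1-x)$ is nonincreasing, with values in $(0,1]$.

Let $x_0$ be the value of $x$ at $s=t$. Then $x_0\ge1-\delta$, and $\rho-x_0^2>0$ because $I(v)>0$. By (7.5), and by (7.4) in the variable $x$,
$$1-\eta=\frac{\int Nx(1-x)h\,dx}{\int Nx\,dx}\le\frac{h(x_0)}3\Big(1-\frac{2x_0^2(1-x_0)}{\rho-x_0^2}\Big).$$
From $(1-x_0)^2\le1-\rho$ we get $\rho-x_0^2\le2x_0(1-x_0)$. Therefore $1-\eta\le(1-x_0)/3\le\delta/3$. Integrating in $\log m$ and using Step 2 proves the second inequality. ∎

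**Proof of Theorem 4.5.** Put $H(y,z)=\gamma yz-\psi(z)$, so that
$$G_\gamma(y,z)=H(y,y)-\rho H(y,z).$$
In the first two steps we assume $\gamma>\varphi(-\alpha)$. Then $H(y,y)=y^2(\gamma-\varphi(y))>0$ for all nonzero $y\ge-\alpha$.

*Step 1: the constant.* The function $H(-\alpha,\cdot)$ is strictly concave. Its maximum $\psi(\gamma\alpha)$ is attained at $z^*=-\gamma\alpha/(1+\gamma\alpha)$. If $\gamma(1-\alpha)<1$, then $z^*\in(-\alpha,0)$ and $0<\rho_-<1$. Otherwise $z^*\le-\alpha$. In both cases
$$\rho_-=\frac{H(-\alpha,-\alpha)}{\max_{-\alpha\le z\le0}H(-\alpha,z)}. \tag{7.6}$$

The ratio defining $\rho_+$ is $H(y,y)/H(y,\beta)$. It is positive, tends to infinity at the left end of its domain, and equals $1$ at $y=\beta$. So the minimum exists and is positive. The derivative of the ratio at $\beta$ has the sign of $\gamma-1/(1+\beta)$. Hence $\rho_+<1$ when $\gamma(1-\alpha)\ge1$, and in all cases $0<\rho<1$.

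By the definition of $\rho$, both $G_\gamma(-\alpha,-t\alpha)$ and $G_\gamma(t\beta,\beta)$ are nonnegative for $t\in[0,1]$. Now (7.3) gives
$$A(-\alpha)\le\gamma\le B(\beta). \tag{7.7}$$

*Step 2: the guarantee.* In this step expectations are conditional on the past. Taking cash for $U$ in (3.1) gives $m-1\ge\gamma\operatorname{Var}Y$. Thus $1\le m\le1+\beta$.

Put $w=(Y-1)-\rho(Z-1)$. Since $U=\rho Z+1-\rho$ is the return of a portfolio, (3.1) also gives
$$\mathbb Ew\ge\gamma\operatorname{Cov}(w,Y). \tag{7.8}$$

Suppose first that $\mathbb Ew\le0$. By (7.7) and Lemma 7.5, $G_\gamma(Y-1,Z-1)\ge0$. Hence
$$\mathbb E\{\log Y-\rho\log Z\}\ge\mathbb Ew-\gamma\operatorname{Cov}(w,Y)-\gamma(m-1)\mathbb Ew\ge0 .$$

Suppose next that $\mathbb Ew>0$. Put $y=Y/m-1$, $z=Z/m-1$ and $\theta=\gamma m^p$. By (7.7) and Lemmas 7.6 and 7.5, $G_\theta(y,z)\ge0$. We have $\mathbb Ey=0$ and $y-\rho z=w/m-(1-\rho)(1-1/m)$. Consequently
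$$\mathbb E\{\log Y-\rho\log Z\}\ge(1-\rho)\Big(\log m-1+\frac1m\Big)+\frac{\mathbb Ew-m^{p-1}\gamma\operatorname{Cov}(w,Y)}m .$$
The first term is nonnegative. By (7.8), the second is at least $(1-m^{p-1})\mathbb Ew/m\ge0$.

Averaging over the past gives $W_\lambda\ge\rho W^*$. Theorem 4.1 turns this into the almost sure statement.

*Step 3: sharpness and part (ii).* Now let $\gamma>0$ be arbitrary. Let $x\in\{-\alpha,\beta\}$, and let $y$ satisfy $0<y/x\le1$. For small $\pi>0$, consider the i.i.d. market consisting of cash and the asset $1+R$, where
$$R=\begin{cases}x&\text{with probability }\pi,\\-\pi x(1-\gamma y)&\text{with probability }1-\pi.\end{cases}$$
This market satisfies (4.3), and
$$\mathbb ER=\pi\gamma xy+O(\pi^2),\qquad\operatorname{Var}R=\pi x^2+O(\pi^2).$$
The Markowitz weight of the risky asset is $\mathbb ER/(\gamma\operatorname{Var}R)$ truncated to $[0,1]$. It tends to $y/x$ as $\pi\to0$. Uniformly in $f\in[0,1]$,
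$$\mathbb E\log(1+fR)=\pi H(y,fx)+O(\pi^2).$$
Therefore
$$\frac{W_\lambda}\pi\to H(y,y),\qquad\frac{W^*}\pi\to\max_{0\le f\le1}H(y,fx)>0 .$$

Let $\gamma>\varphi(-\alpha)$. For $x=y=-\alpha$, the ratio $W_\lambda/W^*$ tends to $\rho_-$ by (7.6). For $x=\beta$ and $y$ attaining $\rho_+$, its limit is at most $\rho_+$. Thus $\rho$ cannot be increased.

Finally, let $\gamma\le\varphi(-\alpha)$ and take $x=y=-\alpha$. Then $H(y,y)=\alpha^2(\gamma-\varphi(-\alpha))$ is nonpositive, and it is negative if $\gamma<\varphi(-\alpha)$. This proves (ii). ∎

The last proof follows the scheme of [4, 12], but computes the limiting log return of each expert directly.

**Proof of Theorem 5.1.** Fix $k$ and $\ell$, and write $r=r_{k,\ell}$ and $\xi_i=\mathbf X_{i-k}^{i-1}$. For $\mathbf s$ in the support of $\xi_0$, let $Q_{\mathbf s}$ be the distribution of $\mathbf X_0$ conditioned on the event $\|\xi_0-\mathbf s\|\le r$, which has positive probability. Almost surely $(\xi_0,\mathbf X_0)$ lies in the support of its joint distribution. On this event $Q_{\xi_0}$ is defined and its support contains $\mathbf X_0$.

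Let $g(\mathbf x)$ be one of the functions $1$, $x^{(j)}$, $x^{(j)}x^{(j')}$. Apply Lemma 7.2 to the stationary and ergodic process $(\xi_{-i},\mathbf X_{-i})_{i\ge1}$ and to the functions $g(\mathbf x)\mathbb 1_C(\xi)$, where $C$ is a closed ball with rational centre and radius. The envelope $g$ is integrable by (2.1). The dimension condition holds because Euclidean balls form a Vapnik–Chervonenkis class.

The indicator of any closed ball is a pointwise limit of indicators of such balls. By dominated convergence, the uniform convergence extends to all closed balls, and in particular to the ball of radius $r$ about the random point $\xi_0$. So the empirical mean and covariance used by $\mathbf h^{(k,\ell)}(\mathbf X_{1-n}^{-1})$ converge almost surely to those of $Q_{\xi_0}$.

By Lemma 7.3,
$$\langle\mathbf h^{(k,\ell)}(\mathbf X_{1-n}^{-1}),\mathbf X_0\rangle\to Y_{k,\ell}\qquad\text{a.s.},$$
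where $Y_{k,\ell}$ is the return on $\mathbf X_0$ of a Markowitz portfolio of $Q_{\xi_0}$. All log returns are dominated by $\max_j|\log X_0^{(j)}|$. Lemma 7.1 therefore gives $n^{-1}\log S_n(\mathbf H^{(k,\ell)})\to\mathbb E\log Y_{k,\ell}$ almost surely. Since $S_{n,\lambda}\ge q_{k,\ell}S_n(\mathbf H^{(k,\ell)})$,
$$\liminf_{n\to\infty}\frac1n\log S_{n,\lambda}\ge\sup_{k,\ell}\mathbb E\log Y_{k,\ell}\qquad\text{a.s.} \tag{7.9}$$

As $\ell\to\infty$, the first and second moments of $Q_{\xi_0}$ converge almost surely to the conditional moments of $\mathbf X_0$ given $\mathbf X_{-k}^{-1}$, by the Lebesgue–Besicovitch differentiation theorem. As $k\to\infty$, these converge to the conditional moments given $\mathbf X_{-\infty}^{-1}$, by martingale convergence. In both limits $\mathbf X_0$ lies almost surely in the support of the limiting conditional distribution. Two applications of Lemma 7.3 and dominated convergence give
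$$\lim_{k\to\infty}\lim_{\ell\to\infty}\mathbb E\log Y_{k,\ell}=\mathbb E\log Y=W_\lambda .$$
Together with (7.9), this completes the proof. ∎
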